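\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem*{asmA}{Assumption 1}
\newtheorem*{asmB}{Assumption 2.a}
\newtheorem*{asmC}{Assumption 2.b}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ii}{\mathrm{i}}

\title{How Much Can Momentum Help?\\ An Exact Trade-off Between Memory and Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
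\maketitle

\begin{abstract}
The stochastic heavy ball and Nesterov methods extend SGD by storing one extra vector. Ganesh, Deb, Thoppe and Budhiraja showed that, with constant parameters, all three need order $\epsilon^{-1}\log(1/\epsilon)$ samples on quadratics with persistent noise. We determine how far this can be improved by any linear constant-parameter method that stores $m$ real numbers. For every problem instance, we find the optimal sample complexity up to a factor $1+o(1)$, uniformly in $m$. For small $m$, memory times sample complexity equals $(\tr\sqrt V)^2\log(1/\epsilon)/(4\epsilon)$, where $V$ is the Polyak--Ruppert covariance. In general, the memory must be divided among the eigendirections of $V$, and the statistical efficiency in each direction is an arctangent of its share. Consequently, the logarithm can be removed if and only if $m$ is at least of order $\log(1/\epsilon)$. The lower bound is non-asymptotic, and its constants depend on neither the dimension nor the memory.
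\end{abstract}

\section{Introduction}

Stochastic Gradient Descent (SGD) stores a single vector, the current iterate. Stochastic Heavy Ball (SHB) and Nesterov's Accelerated Stochastic Gradient (ASG) store one more. \citet{ganesh} asked whether this extra vector lowers the sample complexity on quadratics with persistent noise, when all parameters are held constant. They found that it does not change the order. One can then ask what a third vector, a hundredth vector, or matrix-valued gains would achieve. We answer this question, including the leading constant.

To be precise, let $A$ be the Hessian, let the noise covariance be $\Sigma\succeq KI$, and let $R$ be the initial distance to the solution. The lower bound of \citet{ganesh} for reaching mean squared error $\epsilon$ with SHB or ASG is
\begin{equation}\label{eq:source}
\frac{K}{64\,\epsilon\,\lambda_{\min}(A)^2}\log\frac{R^2}{\epsilon}.
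\end{equation}
In contrast, Polyak--Ruppert averaging, whose weights change with time, has asymptotic covariance $V=A^{-1}\Sigma A^{-\top}$ \citep{pj}. This corresponds to $\tr V/\epsilon$ samples, the Cram\'er--Rao value for Gaussian noise. The logarithm in \eqref{eq:source} is therefore a cost of the class of algorithms, and not of the statistical problem.

Several works study the conflict between speed and noise that causes this cost. For two-step methods, \citet{mrj} bound the product of the settling time and the stationary variance from below. \citet{vsl} analyse general time-invariant methods, design two-step ones, and support their near-optimality numerically. \citet{suv} give sharp finite-sample comparisons of SGD, SHB and ASG after averaging.

Other works let the memory vary. \citet{yv} show that a fixed number of extra vectors can change the constant, but not the exponent, of the loss on power-law problems. \citet{fob} determine, up to constants, how well a scalar linear recurrence of given order approximates a delay. \citet{wwd} study mean estimation with a bounded number of bits and a free clock. Appendix~\ref{app:compare} compares our results with the closest of these.

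\textbf{Research Gap:} The lower bounds of \citet{ganesh} and \citet{mrj} cover two stored vectors and scalar parameters, and they are not tight in the constant. We know of no earlier result that gives the sample complexity as a function of the memory, or that says how much memory removes the logarithm.

\textbf{Key Contribution:} We consider all linear constant-parameter methods that store $m$ real numbers. With $\ell=\log(R/\sqrt\epsilon)$ and $v_1,\dots,v_d$ the eigenvalues of $V$, we show that their optimal sample complexity is
\[
\frac{1+o(1)}{\epsilon}\ \min_{k_1+\dots+k_d=m}\ \sum_{i=1}^d\frac{v_i}{\frac2\pi\arctan(\pi k_i/\ell)},
\]
where the $k_i$ are positive reals and $o(1)\to0$ as $\epsilon\to0$, uniformly in $m\ge d$. The main work is the lower bound (Theorem~\ref{thm:lower}). It shows that a method which couples the coordinates in any way behaves as if it had divided its memory among them. Explicit methods attain the bound (Theorem~\ref{thm:upper}). For methods with scalar parameters we obtain the corresponding law to within one stored vector (Theorem~\ref{thm:buffer}).

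\section{Main Results}

We wish to find $x^*=A^{-1}b\in\bR^d$. A query at the point $y$ at time $n$ returns $b-Ay+M_{n+1}$, where $M_{n+1}$ is noise. An \emph{$m$-state method} is a recursion
\begin{equation}\label{eq:method}
s_{n+1}=P_0s_n+B_0\,(b-AFs_n+M_{n+1}),\qquad x_n=Cs_n,\qquad s_n\in\bR^m .
\end{equation}
It queries $Fs_n$ and outputs $x_n$. The matrices $P_0,B_0,F,C$ and the deterministic initial state $s_0$ are arbitrary. They may depend on $A$, $\Sigma$, $R$ and $\epsilon$, but not on $b$.

A \emph{$k$-buffer method} is the special case in which $m=kd$ and each of the four matrices has the form $(\cdot)\otimes I_d$. It stores $k$ vectors and combines them with scalar coefficients. SGD has one buffer. The LSA-M iteration of \citet{ganesh}, which contains SHB and ASG, has two.

\begin{asmA}[Driving matrix]
$A\in\bR^{d\times d}$ is invertible.
\end{asmA}

Throughout, $(M_n)$ is a square-integrable martingale difference sequence for a filtration $(\mathcal F_n)$, and $\Sigma$ is positive definite.

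\begin{asmB}[Noise, for lower bounds]
$\bE[M_{n+1}M_{n+1}^\top\mid\mathcal F_n]\succeq\Sigma$ a.s.\ for all $n$.
\end{asmB}

\begin{asmC}[Noise, for upper bounds]
$\bE[M_{n+1}M_{n+1}^\top\mid\mathcal F_n]\preceq\Sigma$ a.s.\ for all $n$.
\end{asmC}

We use the notion of sample complexity of \citet{ganesh}, in the worst case over solutions in a ball.

\begin{definition}[Sample complexity]
The sample complexity of a method is the least $N$ such that $\bE\|x_n-x^*\|^2\le\epsilon$ for all $n\ge N$ and all $\|x^*\|\le R$.
\end{definition}

Let $v_1\ge\dots\ge v_d>0$ be the eigenvalues of $V=A^{-1}\Sigma A^{-\top}$. Put
\[
\ell=\log\frac{R}{\sqrt\epsilon},\qquad
\phi(t)=\frac2\pi\arctan(\pi t),\qquad
\Gamma(t)=\min\Big\{\sum_{i=1}^d\frac{v_i}{\phi(t_i)}:\ t_i>0,\ \sum_i t_i\le t\Big\}.
\]
Appendix~\ref{app:aux} verifies the elementary bounds
\begin{equation}\label{eq:gamma}
\max\Big\{\frac{\tr V}{\phi(t)},\frac{(\tr\sqrt V)^2}{2t}\Big\}\le\Gamma(t)\le\tr V+\frac{(\tr\sqrt V)^2}{2t},
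\qquad \Gamma(st)\ge\frac{\Gamma(t)}s\quad(s\ge1).
\end{equation}

\begin{theorem}[Lower bound on sample complexity]\label{thm:lower}
Suppose Assumptions 1 and 2.a hold and $\ell\ge20$. If an $m$-state method has finite sample complexity $N$, then $m\ge d$ and
\[
\big(\sqrt N+\sqrt\ell\,\big)^2\ \ge\ c_\ell\,\frac{\Gamma(m/\ell)}{\epsilon},
\qquad\text{where } c_\ell=1-\frac{8+3\log\ell}{\ell}.
\]
\end{theorem}

\begin{remark}
No relation between $m$, $d$ and $\epsilon$ is assumed. The matrix $A$ may have complex eigenvalues or Jordan blocks, and the method may use $A^{-1}$ and $\Sigma$.
\end{remark}

\begin{remark}
The usual route to such bounds, through the spectral radius of the iteration, is not available here. A method may have arbitrarily slow modes, provided their total weight in the output is small. Moreover, when $m$ is comparable to $\ell$, a transient factor $e^{O(m)}$ matters as much as the decay rate.
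\end{remark}

The next result shows that Theorem~\ref{thm:lower} is attained on every instance and for every amount of memory.

\begin{theorem}[Upper bound on sample complexity]\label{thm:upper}
Suppose Assumptions 1 and 2.b hold, and fix $A,\Sigma,R$. For every $m\ge d$ there is an $m$-state method (see Table~\ref{table}) with sample complexity at most $(1+o(1))\,\Gamma(m/\ell)/\epsilon$. Here $o(1)\to0$ as $\epsilon\to0$, uniformly in $m$.
\end{theorem}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c|c|c|}
\hline
Regime & Use of memory & Eigenvalues of the iteration\\ \hline
$m$ fixed & shared between directions & $\frac{1-r}{1+r}$ ($m$ times), $\ r\sim\frac{m\epsilon}{(\tr\sqrt V)^2}$\\ \hline
$m\to\infty$ & $k_i$ states for direction $i$ & $\exp\Big(\frac{-L+\pi\ii(2j-k_i-1)}{N}\Big)$, $\ 1\le j\le k_i$\\ \hline
\end{tabular}
\caption{The methods of Theorem~\ref{thm:upper}. Here $N$ is the target sample complexity, $L=\ell+\log\ell$, and the $k_i$ come from rounding the optimal allocation in $\Gamma$, capped at $N$.}
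\label{table}
\end{table}

Combining the two theorems with \eqref{eq:gamma} gives the following.

\begin{corollary}[Exact sample complexity]\label{cor}
Suppose Assumption 1 holds and the conditional noise covariance equals $\Sigma$. Let $N^*$ be the least sample complexity of an $m$-state method, where $m=m(\epsilon)\ge d$. As $\epsilon\to0$, we have $N^*\sim\Gamma(m/\ell)/\epsilon$. In particular:
\begin{enumerate}
\item[(i)] if $m=o(\log\frac1\epsilon)$, then $\displaystyle m\,N^*\sim\frac{(\tr\sqrt V)^2}{4\epsilon}\log\frac{R^2}\epsilon$;
\item[(ii)] $N^*=O(1/\epsilon)$ if and only if $m=\Omega(\log\frac1\epsilon)$;
\item[(iii)] $N^*\sim\tr V/\epsilon$ if and only if $m/\log\frac1\epsilon\to\infty$.
\end{enumerate}
\end{corollary}

The methods of Theorem~\ref{thm:upper} use $A^{-1}$ and the eigenvectors of $V$. For scalar parameters, neither is needed.

\begin{theorem}[Scalar parameters]\label{thm:buffer}
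Let $A$ be symmetric positive definite and let $k\ge1$.
\begin{enumerate}
\item[(i)] Under Assumption 2.a and for $\ell\ge20$, the sample complexity $N$ of every $k$-buffer method satisfies
\[
(\sqrt N+\sqrt\ell)^2\ge c_\ell\,\frac{\tr V}{\epsilon\,\phi(k/\ell)}.
\]
\item[(ii)] Under Assumption 2.b, some $(k+1)$-buffer method has sample complexity at most $(1+o(1))\tr V/(\epsilon\,\phi(k/\ell))$ as $\epsilon\to0$, uniformly in $k$. It depends on $(A,\Sigma)$ only through $\lambda_{\max}(A)$ and $\tr V$.
\end{enumerate}
\end{theorem}

\begin{remark}
While $k\ll\ell$ we have $\phi(k/\ell)\sim2k/\ell$, so the sample complexity falls in inverse proportion to the number of buffers. Half of the Cram\'er--Rao efficiency is reached at $k\sim\ell/\pi$.
\end{remark}

\begin{remark}
For fixed $k$, the best $kd$-state method beats every $k$-buffer method by an asymptotic factor of at least $d\tr V/(\tr\sqrt V)^2$, although both store $kd$ numbers. This factor approaches $d$ when one direction carries most of the noise.
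\end{remark}

\section{Proof Outline}

Section~\ref{sec:lower} reduces Theorem~\ref{thm:lower} to three lemmas, which are proved and combined in Appendix~\ref{app:lower}. Section~\ref{sec:upper} describes the constructions. Their analysis and the proof of Theorem~\ref{thm:buffer} are in Appendix~\ref{app:upper}.

Both directions start from one decomposition. With $P=P_0-B_0AF$ and $B=B_0A$, the recursion \eqref{eq:method} reads $s_{n+1}=Ps_n+B(x^*+A^{-1}M_{n+1})$. We call $(P,B,C)$ a \emph{filter} with $m$ states, and define
\[
H_j=CP^jB,\qquad E_n=I-\sum_{j<n}H_j,\qquad \cV=\sum_{j\ge0}\tr(H_jVH_j^\top).
\]
Then $x_n-x^*=CP^ns_0-E_nx^*+\sum_{j<n}H_jA^{-1}M_{n-j}$. Martingale differences are orthogonal, so under Assumption 2.a,
\begin{equation}\label{eq:bv}
\bE\|x_n-x^*\|^2\ \ge\ \|CP^ns_0-E_nx^*\|^2+\sum_{j<n}\tr(H_jVH_j^\top).
\end{equation}
Under Assumption 2.b the reverse inequality holds. Thus $E_n$ governs the bias and $\cV$ the variance.

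\subsection{Proof Outline for Theorem~\ref{thm:lower}}\label{sec:lower}

Suppose the sample complexity is $N$. Applying \eqref{eq:bv} to both $x^*$ and $-x^*$ gives $\|E_n\|\le\sqrt\epsilon/R=e^{-\ell}$ for $n\ge N$, in operator norm. Letting $n\to\infty$ gives $\cV\le\epsilon$. So Theorem~\ref{thm:lower} follows from a statement about filters.

\begin{proposition}\label{prop}
Let $\ell\ge20$. If a filter with $m$ states has $\|E_n\|\le e^{-\ell}$ for all $n\ge N$, then $m\ge d$ and $(\sqrt N+\sqrt\ell)^2\,\cV\ge c_\ell\,\Gamma(m/\ell)$.
\end{proposition}

The columns of $(E_n)$ start at unit vectors, have small increments, and are tiny after time $N$. We ask how well sequences from a space of dimension $m$ can do this.

Let $\cK$ be a space of square-summable sequences $f=(f_j)_{j\ge0}$ in $\bC^d$ with $1\le\dim\cK\le m$. Assume that it is invariant under the shift $(Sf)_j=f_{j+1}$. For $N\ge1$ and $\tau>0$, give it the Hilbert norm
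\begin{equation}\label{eq:norm}
\|f\|_*^2=\sum_{j\ge0}\|f_j-f_{j+1}\|^2+\tau^{-2}\sum_{j\ge N}\|f_j\|^2 .
\end{equation}
Let $Jf=f_0$, and let $q_1\ge\dots\ge q_d$ be the eigenvalues of $Q=JJ^*$, with the adjoint taken in this norm. One can think of $q_i$ as the number of samples that $\cK$ is able to average in its $i$th best direction.

For $w\in\bC$ write $z=(w-1)/(w+1)$. For a function $u$, write $\langle u\rangle_c=\frac1{2\pi}\int_{\bR}u(c+\ii y)\,dy$. Define
\[
\psi(c)=\Big\langle\tfrac12\log\big(1+\tau^2|1-z|^2|z|^{-2N}\big)\Big\rangle_c,\qquad c>1 .
\]
This function does not depend on $\cK$, $m$ or $d$. The following lemma is the heart of the proof.

\begin{lemma}\label{lem:key}
For all $c_1,\dots,c_d>1$, we have $\displaystyle\sum_{i=1}^d\frac{q_i-\psi(c_i)}{c_i}\le m$.
\end{lemma}

To prove it, we attach to $\cK$ a matrix function with at most $m$ poles. Truncating the sequences at time $N$ cancels all these poles. We then compare the singular values of the function before and after truncation, measuring the $i$th one on the line $\re w=c_i$.

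Since the $c_i$ can be chosen independently, optimizing over them assigns each direction its own share of the memory.

\begin{lemma}\label{lem:share}
There are real numbers $k_i\ge0$ with $\sum_ik_i\le m$ such that, for every $\theta>0$ and every $i$,
\[
q_i\le(\sqrt N+\sqrt\theta)^2\,\phi(k_i/\theta)+\tau e^\theta .
\]
\end{lemma}

Finally, Proposition~\ref{prop} bounds each term of the tail, whereas \eqref{eq:norm} needs the sum of their squares. A slight damping bridges the two.

\begin{lemma}\label{lem:damp}
If $f$ is square-summable, $0<\gamma<1$ and $g_j=(1-\gamma)^jf_j$, then
\[
\sum_j\|g_j-g_{j+1}\|^2\le\sum_j\|f_j-f_{j+1}\|^2+\gamma\|f_0\|^2.
\]
\end{lemma}

Applied to the damped bias sequences, these lemmas show that, up to small errors, $\cV\ge\sum_iv_i/q_i$ and $q_i\le(\sqrt N+\sqrt\ell)^2\phi(k_i/\ell)$. Appendix~\ref{app:prop} tracks the errors.

\subsection{Proof Outline for Theorem~\ref{thm:upper}}\label{sec:upper}

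Every filter $(P,B,C)$ comes from a method: take $F=C$, $B_0=BA^{-1}$, $P_0=P+BC$ and $s_0=0$. It therefore suffices to find filters with
\begin{equation}\label{eq:goal}
R^2\|E_n\|^2+\cV\le\epsilon\qquad\text{for all }n\ge N .
\end{equation}
We choose $B$ by a standard computation with orthonormal rational bases \citep{hvw}.

\begin{lemma}\label{lem:normal}
Let $P$ and $C$ be real, let $P$ have eigenvalues $p_j$ with $|p_j|<1$, and let $C^\top C+P^\top P=I$. Put $J=C(I-P)^{-1}$ and suppose $Q=JJ^\top$ is invertible. For $B=J^\top Q^{-1}$,
\[
\sum_jH_j^\top H_j=Q^{-1},\qquad E_n=JP^nB,\qquad \tr Q=\sum_j\re\frac{1+p_j}{1-p_j}.
\]
\end{lemma}

For fixed $m$, we take all the $p_j$ equal and couple the coordinates so that $Q$ is proportional to $\sqrt V$. For growing $m$, repeated eigenvalues would produce long transients. We instead space the eigenvalues along an arc so that $P^N=\pm e^{-L}I$, which controls the bias exactly. The formula for $\tr Q$ then becomes a Riemann sum for the arctangent.

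\begin{lemma}\label{lem:arc}
Let $d=1$. For all integers $k,N\ge1$ and all $L>0$, there is a filter with at most $k$ states such that $|E_n|\le1$ for all $n$, $|E_n|\le e^{-L}$ for $n\ge N$, and
\[
\sum_jH_j^2\le\frac{e^{\pi/L}}{N\phi(k/L)} .
\]
\end{lemma}

\section{Concluding Remarks}

We have found the optimal sample complexity of linear constant-parameter methods for every problem instance and every amount of memory. The $\epsilon^{-1}\log(1/\epsilon)$ barrier of \citet{ganesh} holds for all such methods of bounded memory, even with matrix gains. Its constant is inversely proportional to the memory, and logarithmic memory removes it.

Time invariance is essential to the lower bound, as Polyak--Ruppert averaging shows. Our upper bounds are asymptotic in $\epsilon$ for a fixed instance, so they do not address the regime in which the condition number dominates. They also assume bounded noise covariance, whereas \citet{ganesh} allow it to grow with the error. We leave open whether the extra buffer in Theorem~\ref{thm:buffer}(ii) can be partly saved on a given instance.

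\begin{thebibliography}{99}

\bibitem[Bhatia(1997)]{bhatia}
Bhatia, R. (1997). \emph{Matrix Analysis}. Springer.

\bibitem[Brodskii and Liv\v sic(1958)]{bl}
Brodskii, M.~S. and Liv\v sic, M.~S. (1958). Spectral analysis of non-selfadjoint operators and intermediate systems. \emph{Uspekhi Mat. Nauk}, 13(1).

\bibitem[Fran\c cois et~al.(2025)]{fob}
Fran\c cois, A., Orvieto, A., and Bach, F. (2025). An uncertainty principle for linear recurrent neural networks. arXiv:2502.09287.

\bibitem[Ganesh et~al.(2021)]{ganesh}
Ganesh, S., Deb, R., Thoppe, G., and Budhiraja, A. (2021). Does momentum help in stochastic optimization? A sample complexity analysis. arXiv:2110.15547.

\bibitem[Heuberger et~al.(2005)]{hvw}
Heuberger, P., Van den Hof, P., and Wahlberg, B., editors (2005). \emph{Modelling and Identification with Rational Orthogonal Basis Functions}. Springer.

\bibitem[Horn(1954)]{horn}
Horn, A. (1954). Doubly stochastic matrices and the diagonal of a rotation matrix. \emph{American Journal of Mathematics}, 76:620--630.

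\bibitem[Leli\`evre et~al.(2013)]{lnp}
Leli\`evre, T., Nier, F., and Pavliotis, G.~A. (2013). Optimal non-reversible linear drift for the convergence to equilibrium of a diffusion. \emph{Journal of Statistical Physics}, 152:237--274.

\bibitem[Mohammadi et~al.(2022)]{mrj}
Mohammadi, H., Razaviyayn, M., and Jovanovi\'c, M.~R. (2022). Tradeoffs between convergence rate and noise amplification for momentum-based accelerated optimization algorithms. arXiv:2209.11920.

\bibitem[Polyak and Juditsky(1992)]{pj}
Polyak, B.~T. and Juditsky, A.~B. (1992). Acceleration of stochastic approximation by averaging. \emph{SIAM Journal on Control and Optimization}, 30:838--855.

\bibitem[Rader and Gold(1967)]{rg}
Rader, C.~M. and Gold, B. (1967). Digital filter design techniques in the frequency domain. \emph{Proceedings of the IEEE}, 55:149--171.

\bibitem[Ransford(1995)]{ransford}
Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}. Cambridge University Press.

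\bibitem[Suvorikova et~al.(2026)]{suv}
Suvorikova, A., Dvinskikh, D., Dorn, Y., and Gasnikov, A. (2026). When momentum helps Polyak--Ruppert averaging. arXiv:2610.27990.

\bibitem[Van Scoy and Lessard(2021)]{vsl}
Van Scoy, B. and Lessard, L. (2021). The speed--robustness trade-off for first-order methods with additive gradient noise. arXiv:2109.05059.

\bibitem[Wu et~al.(2026)]{wwd}
Wu, Z., Wang, Z., and Deng, M. (2026). The cost of working memory in streaming mean estimation. arXiv:2610.39540.

\bibitem[Yarotsky and Velikanov(2024)]{yv}
Yarotsky, D. and Velikanov, M. (2024). SGD with memory: fundamental properties and stochastic acceleration. arXiv:2410.04228.

\end{thebibliography}

\appendix

\section{Comparison with recent works}\label{app:compare}

\subsection{Comparison with Ganesh et al.\ (2021)}

In their setting, $A$ has real positive eigenvalues and $\Sigma=KI$. Project a $k$-buffer method onto a unit left eigenvector for $\lambda=\lambda_{\min}(A)$. The result is a $k$-state method in dimension one with $V=K/\lambda^2$. Theorem~\ref{thm:lower} and $\phi(t)\le2t$ give
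\[
N\ge(1-o(1))\frac{K}{4k\,\epsilon\lambda^2}\log\frac{R^2}\epsilon .
\]
For $k=2$ this replaces the constant $1/64$ in \eqref{eq:source} by $1/8$, for all real values of the parameters.

The constant $1/8$ is attained when $d=1$ and the noise variance is $K$. Take SHB with momentum $\rho^2$ and step-size $(1-\rho)^2/\lambda$, the robust heavy ball tuning of \citet{vsl}. Then $H_j=(1-\rho)^2(j+1)\rho^j$, so $E_n=\rho^n(1+n(1-\rho))$ and $\cV\sim(1-\rho)V/4$ as $\rho\to1$. Choosing $\rho$ with $\cV=(1-\ell^{-2})\epsilon$ gives $N\sim V\ell/(4\epsilon)$. This is half of the lower bound for SGD.

\subsection{Comparison with Mohammadi et al.\ (2022) and Van Scoy and Lessard (2021)}

Both works measure speed by the spectral radius $\rho$. This measure cannot give Corollary~\ref{cor}. Indeed, for $d=1$, Lemma~\ref{lem:normal} with $m$ eigenvalues at $\rho$ gives variance $V(1-\rho)/(m(1+\rho))$, which tends to zero as $m$ grows with $\rho$ fixed. Yet the sample complexity never falls below $(1-o(1))V/\epsilon$. These works also require one tuning to serve a whole class of functions, which is a different question from our instance-wise one.

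\subsection{Comparison with Fran\c cois et al.\ (2025), and sources of the techniques}

\citet{fob} approximate a pure delay in squared error, and their filters also have eigenvalues equally spaced on an arc. That placement goes back to frequency-sampling filters \citep{rg}, and we do not claim it as new. Their lower bound is scalar and has no constraint on the tail, which is what produces the scale $\ell$ here.

The function $\Xi$ below is the Liv\v sic characteristic function \citep{bl}. Convexity of the means of subharmonic functions is classical \citep{ransford}. Equalizing decay rates by choosing a basis in which a matrix has constant diagonal, as we do for fixed $m$, is an idea used for diffusions by \citet{lnp}.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$.

\subsection{Proof of Lemma~\ref{lem:key}}

\textbf{Step 1: a matrix function with at most $m$ poles.}
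An eigenvector of $S$ is a square-summable geometric sequence, so the eigenvalues of $S$ lie in the open unit disc. Define
\[
X=(I-S)^{-1},\qquad W=2X-I,\qquad Y=\begin{pmatrix}J\\ \tau^{-1}JS^NX\end{pmatrix}:\ \cK\to\bC^{2d}.
\]
The eigenvalues $w_j$ of $W=(I+S)(I-S)^{-1}$ have positive real part. By \eqref{eq:norm},
\[
\|f\|_*^2-\|Sf\|_*^2=\|f_0-f_1\|^2+\tau^{-2}\|f_N\|^2=\|Y(I-S)f\|^2 .
\]
Since $SX=X-I$, it follows that
\begin{equation}\label{eq:lyap}
2Y^*Y=2X^*(I-S^*S)X=2(X+X^*-I)=W+W^* .
\end{equation}
Let $\Xi(w)=I_{2d}+2Y(w-W)^{-1}Y^*$. Expanding the product and using \eqref{eq:lyap} gives
\begin{equation}\label{eq:xi}
\Xi\,\Xi^*=I+4(\re w)\,Y(w-W)^{-1}(\bar w-W^*)^{-1}Y^* .
\end{equation}
Also $w-W+2Y^*Y=w+W^*$, so the Sylvester and Woodbury identities give
\[
\det\Xi=\prod_j\frac{w+\bar w_j}{w-w_j},\qquad \Xi^{-1}=I-2Y(w+W^*)^{-1}Y^* .
\]
Hence $\Xi^{-1}$ has no poles in $\re w>0$. By \eqref{eq:xi}, in that half-plane $0\le\log\sigma_i(\Xi)\le\log|\det\Xi|$. At $w=c+\ii y$ the last quantity is $O(y^{-2})$, locally uniformly in $c$.

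For $0\le p\le d$ and $c>0$, put
\[
\cB_p(c)=\sum_{i=p+1}^{2d}\langle\log\sigma_i(\Xi)\rangle_c=-\sum_{i=1}^{2d-p}\langle\log\sigma_i(\Xi^{-1})\rangle_c .
\]
This function is nonnegative, and it is concave by Lemma~\ref{lem:convex} in Appendix~\ref{app:aux}. Therefore
\begin{equation}\label{eq:Bmono}
\cB_p(c)/c\ \text{ is nonnegative and nonincreasing on }(0,\infty).
\end{equation}
We will use the integral
\begin{equation}\label{eq:int}
\int_\bR\log\frac{a^2+y^2}{a'^2+y^2}\,dy=2\pi(|a|-|a'|).
\end{equation}
Applied to the factors of $\det\Xi$, it gives
\begin{equation}\label{eq:B0}
\cB_0(c)=\sum_j\min\{c,\re w_j\}\le mc .
\end{equation}

\textbf{Step 2: cancelling the poles.}
Define the $d\times2d$ matrix $\Lambda(w)=\big(I_d,\ -\tau(1-z)z^{-N}I_d\big)$, so that $\psi(c)=\langle\log\|\Lambda\|\rangle_c$. Let
\[
G=\Lambda\Xi=\Lambda+2ZY^*,\qquad Z=\Lambda Y(w-W)^{-1}.
\]
From $(I-S)(w-W)=(w+1)(z-S)$ and $w+1=2/(1-z)$, we get
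\[
Z=\frac{1-z}{2z^N}\,J\big[z^N(I-S)-(1-z)S^N\big](z-S)^{-1}.
\]
The polynomial $z^N(1-\zeta)-(1-z)\zeta^N$ is divisible by $z-\zeta$. So $Z$ and $G$ are Laurent polynomials in $z$, and they have no poles in $\re w>1$.

By \eqref{eq:xi}, $GG^*=\|\Lambda\|^2I_d+4(\re w)ZZ^*$. As $|w|\to\infty$, we have $\|\Lambda\|^2=1+O(|w|^{-2})$ and $Z=J/w+O(|w|^{-2})$. Thus $GG^*=I+4\re(1/w)\,Q+O(|w|^{-2})$. By Weyl's perturbation inequality, uniformly in $\re w>1$,
\[
\log\sigma_i(G)=2q_i\re(1/w)+O(|w|^{-2}).
\]
Since $\langle2\re(1/w)\rangle_c=1$, it follows that $\langle\log\sigma_i(G)\rangle_c\to q_i$ as $c\to\infty$. For $0\le p\le d$ and $c>1$, put
\[
\cA_p(c)=\sum_{i=1}^p\big(\langle\log\sigma_i(G)\rangle_c-q_i\big).
\]
This function is convex by Lemma~\ref{lem:convex}, and it tends to $0$ at infinity. Therefore
\begin{equation}\label{eq:Amono}
\cA_p(c)/c\ \text{ is nonnegative and nonincreasing on }(1,\infty).
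\end{equation}

\textbf{Step 3: comparison.}
We have $\sigma_i(G)\le\|\Lambda\|\,\sigma_i(\Xi)$ for $i\le d$. Taking logarithms and integrating on the line $\re w=c_i$ gives
\begin{equation}\label{eq:one}
q_i-\psi(c_i)\le\mathcal D_{i-1}(c_i)-\mathcal D_i(c_i),\qquad\text{where }\mathcal D_p=\cA_p+\cB_p .
\end{equation}
Sorting the $c_i$ in increasing order does not decrease $\sum_iq_i/c_i$ and does not change $\sum_i\psi(c_i)/c_i$. So we may assume $c_1\le\dots\le c_d$. Divide \eqref{eq:one} by $c_i$ and sum:
\[
\sum_{i=1}^d\frac{q_i-\psi(c_i)}{c_i}\le\frac{\mathcal D_0(c_1)}{c_1}+\sum_{i=1}^{d-1}\Big(\frac{\mathcal D_i(c_{i+1})}{c_{i+1}}-\frac{\mathcal D_i(c_i)}{c_i}\Big)-\frac{\mathcal D_d(c_d)}{c_d}.
\]
As $\cA_0=0$, the first term is at most $m$ by \eqref{eq:B0}. The remaining terms are nonpositive by \eqref{eq:Bmono} and \eqref{eq:Amono}. \qed

\subsection{Proof of Lemma~\ref{lem:share}}

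We first bound $\psi$. At $w=c+\ii y$ we have $|1-z|\le2/|y|$, so
\[
\tfrac12\log\big(1+\tau^2|1-z|^2|z|^{-2N}\big)\le\big(N\log|z|^{-1}-\theta\big)^++\tfrac12\log\big(1+4\tau^2e^{2\theta}/y^2\big).
\]
By \eqref{eq:int}, the second term contributes $\tau e^\theta$ to $\psi(c)$. For the first term, note that
\[
N\log|z|^{-1}-\theta=\frac12\int_{c-1}^{c+1}\Big(\frac{2Nx}{x^2+y^2}-\theta\Big)dx .
\]
Move the positive part inside this integral, integrate over $y$, and substitute $y=xu$. The contribution of the first term is then at most $\frac12\int_{c-1}^{c+1}\psi_0(x)\,dx$, where
\[
\psi_0(x)=\frac1{2\pi}\int_\bR\Big(\frac{2N}{1+u^2}-\theta x\Big)^+du .
\]
The function $\psi_0$ is nonincreasing and at most $N$. Hence $0\le\psi(c)\le\psi_0(c-1)+\tau e^\theta$, and $\psi$ is bounded.

Define $k_i=\sup_{c>1}(q_i-\psi(c))/c$. Letting $c\to\infty$ shows $k_i\ge0$, and Lemma~\ref{lem:key} shows $\sum_ik_i\le m$. Fix $i$, and put $t=k_i/\theta$ and $a=2N/(\theta(1+\pi^2t^2))$. The integrand of $\psi_0(a)$ is supported on $|u|\le\pi t$, which gives $\psi_0(a)=N\phi(t)-ak_i$. Taking $c=1+a$ in $q_i\le ck_i+\psi(c)$ yields
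\begin{equation}\label{eq:q1}
q_i\le N\phi(t)+k_i+\tau e^\theta .
\end{equation}

When $k_i$ is very large we need a second bound. For $f\in\cK$,
\[
\|f_N\|^2\le\sum_{j\ge N}\|f_j-f_{j+1}\|\big(\|f_j\|+\|f_{j+1}\|\big)\le\tau\sum_{j\ge N}\big(\|f_j-f_{j+1}\|^2+\tau^{-2}\|f_j\|^2\big).
\]
Since $f_0=\sum_{j<N}(f_j-f_{j+1})+f_N$, Cauchy--Schwarz gives $\|f_0\|^2\le(N+\tau)\|f\|_*^2$. Thus $q_i\le N+\tau$. Together with \eqref{eq:q1},
\[
q_i\le N\phi(t)+\min\{k_i,\ N(1-\phi(t))\}+\tau e^\theta .
\]
If $t\le1/\pi$, then $\phi(t)\ge t$, so the minimum is at most $k_i\le\theta\phi(t)$. If $t>1/\pi$, then $\phi(t)>1/2$ and $1-\phi(t)\le2/(\pi^2t)$. The minimum is then at most the geometric mean of its two arguments, which is at most $\sqrt{2N\theta}/\pi\le\sqrt{N\theta}\,\phi(t)$. In both cases the claim follows. \qed

\subsection{Proof of Lemma~\ref{lem:damp}}

Let $\rho=1-\gamma$. Then
\[
\|f_j-\rho f_{j+1}\|^2=\rho\|f_j-f_{j+1}\|^2+\gamma\big(\|f_j\|^2-\rho\|f_{j+1}\|^2\big).
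\]
Multiplying by $\rho^{2j}$ and using $\rho^2\le\rho\le1$ gives
\[
\|g_j-g_{j+1}\|^2\le\|f_j-f_{j+1}\|^2+\gamma\big(\|g_j\|^2-\|g_{j+1}\|^2\big).
\]
Now sum over $j$. \qed

\subsection{Proof of Proposition~\ref{prop}}\label{app:prop}

Write $\delta=e^{-\ell}$ and $\bar N=(\sqrt N+\sqrt\ell)^2$. The matrix $I-E_N=C\sum_{j<N}P^jB$ is invertible, so $N\ge1$ and $m\ge d$. We may assume $\cV<\infty$. As $V\succ0$, the sequence $(H_j)$ is then square-summable.

Let $\cK_0$ consist of those sequences $(CP^j\xi)_{j\ge0}$, $\xi\in\bC^m$, that are square-summable. This space is shift-invariant, has dimension at most $m$, and contains $(H_je)_j$ for every $e\in\bC^d$. The shift on it has spectral radius less than one. So $D_j=\sum_{n\ge j}H_n$ converges, and $(D_je)_j\in\cK_0$. Since $D_j=E_j-\lim_nE_n$, we have
\[
D_j-D_{j+1}=H_j,\qquad\|D_0-I\|\le\delta,\qquad\|D_j\|\le2\delta\quad(j\ge N).
\]
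Choose
\[
\gamma=\frac1{\bar N\ell},\qquad\tau=\frac\delta\gamma,\qquad\theta=\ell-3\log\ell>0,\qquad\text{so that}\quad\tau e^\theta=\frac{\bar N}{\ell^2}.
\]
We apply the lemmas to the shift-invariant space $\cK=\{((1-\gamma)^jf_j)_j:f\in\cK_0\}$.

Let $e_1,\dots,e_d$ be orthonormal eigenvectors of $V$, and let $g^{(i)}_j=(1-\gamma)^jD_je_i$. By Lemma~\ref{lem:damp},
\[
\|g^{(i)}\|_*^2\le\sum_j\|H_je_i\|^2+\gamma(1+\delta)^2+\frac{4\delta^2}{\tau^2\gamma}\le\sum_j\|H_je_i\|^2+6\gamma .
\]
The map $J$ is onto because $D_0$ is invertible. So $Q$ is invertible and $J^*Q^{-1}J$ is an orthogonal projection, which gives $\|g\|_*^2\ge g_0^*Q^{-1}g_0$ for $g\in\cK$. Weighting by $v_i$ and summing,
\begin{equation}\label{eq:var}
\cV+6\gamma\tr V\ \ge\ \tr\big(Q^{-1}D_0VD_0^\top\big)\ \ge\ (1-\delta)^2\sum_i\frac{v_i}{q_i}.
\end{equation}
The last step uses two standard facts \citep[Chapter III]{bhatia}. The trace of a product of two Hermitian matrices is at least the sum of the products of their oppositely ordered eigenvalues. Also, the $i$th largest eigenvalue of $D_0VD_0^\top$ is at least $\sigma_d(D_0)^2v_i$.

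Lemma~\ref{lem:share} gives $q_i\le\bar N(\phi(k_i/\theta)+\ell^{-2})$. Put $t_i=k_i/\theta+\ell^{-2}$. If $t_i\le1/\pi$, then $\phi'\ge1$ on $[0,t_i]$, so $\phi(k_i/\theta)+\ell^{-2}\le\phi(t_i)$. Otherwise $\phi(t_i)\ge1/2$. In both cases,
\[
q_i\le\bar N(1+2\ell^{-2})\,\phi(t_i).
\]
Since $d\le m$ and $\theta\le\ell$, we have $\sum_it_i\le\frac{\ell+1}\theta\cdot\frac m\ell$. So \eqref{eq:gamma} gives $\sum_iv_i/\phi(t_i)\ge\frac\theta{\ell+1}\Gamma(m/\ell)$. Substituting into \eqref{eq:var} and using $\tr V\le\Gamma(m/\ell)$,
\[
\bar N\,\cV\ge\Big(\frac{(1-\delta)^2}{1+2\ell^{-2}}\cdot\frac{\theta}{\ell+1}-\frac6\ell\Big)\Gamma(m/\ell).
\]
For $\ell\ge20$, the first fraction is at least $1-1/\ell$ and the second is at least $1-(1+3\log\ell)/\ell$. The bracket is therefore at least $c_\ell$. This proves the proposition, and with it Theorem~\ref{thm:lower}. \qed

\section{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:buffer}}\label{app:upper}

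\subsection{Proof of Lemma~\ref{lem:normal}}

Telescoping gives $\sum_j(P^j)^\top C^\top CP^j=I$. So $\sum_jH_j^\top H_j=B^\top B=Q^{-1}$. Next, $\sum_{j\ge n}H_j=JP^nB$, which equals $I$ for $n=0$ and hence equals $E_n$ in general. Finally, with $X=(I-P)^{-1}$,
\[
J^\top J=X^\top(I-P^\top P)X=X+X^\top-I .
\]
Taking traces gives the formula for $\tr Q$. \qed

\subsection{Proof of Lemma~\ref{lem:arc}}

Let $k'=\min\{k,N\}$. For $1\le j\le k'$, put $a_j=j-(k'+1)/2$ and $p_j=\exp((-L+2\pi\ii a_j)/N)$. These numbers are distinct, form a set closed under conjugation, and satisfy $p_j^N=(-1)^{k'+1}e^{-L}$.

Take a real observable pair $(C,P)$ in companion form with these eigenvalues. Change basis so that the positive definite matrix $\sum_j(P^j)^\top C^\top CP^j$ becomes $I$. Then $C^\top C+P^\top P=I$, so $\|P\|\le1$. Also $P^N=\pm e^{-L}I$, because $P$ is diagonalizable. Choose $B$ as in Lemma~\ref{lem:normal}. As $d=1$, we have $\|J\|\|B\|=1$. Hence $|E_n|\le\|P^n\|$, which gives both bounds on $E_n$.

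It remains to bound $Q$ from below. Let $g(x)=2L/(L^2+4\pi^2x^2)$. The partial fraction expansion of $\coth$ gives
\[
Q=\sum_j\re\frac{1+p_j}{1-p_j}=N\sum_j\sum_{n\in\mathbb Z}g(a_j+nN).
\]
Since $|g'/g|\le2\pi/L$, we have $g(x)\ge e^{-\pi/L}\int_{x-1/2}^{x+1/2}g$. The unit intervals centred at the points $a_j+nN$ cover $[-k/2,k/2]$; if $k\ge N$, they cover all of $\bR$. Therefore
\[
Q\ge Ne^{-\pi/L}\int_{-k/2}^{k/2}g=Ne^{-\pi/L}\phi(k/L).
\]
As $\sum_jH_j^2=1/Q$, the proof is complete. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

We give two constructions and use whichever is better. Any sequence of pairs $(\epsilon,m)$ with $\epsilon\to0$ has a subsequence on which $m$ is constant or tends to infinity. The uniform statement therefore follows from these two cases.

Let $L=\ell+\log\ell$, so that $R^2e^{-2L}=\epsilon/\ell^2$. By \eqref{eq:goal}, it suffices to ensure $\cV\le(1-\ell^{-2})\epsilon$ and $\|E_n\|\le e^{-L}$ for $n\ge N$.

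\medskip
\noindent\textbf{Case 1: $m\to\infty$.}
Let $(t_i)$ attain $\Gamma((m-d)/\ell)$, and put $k_i=\lceil\ell t_i\rceil$. Then $\sum_ik_i\le m$. Along the $i$th eigenvector of $V$, run the filter of Lemma~\ref{lem:arc} with parameters $k_i,N,L$, and leave any spare states at zero. The bias condition holds. By concavity of $\phi$ and \eqref{eq:gamma},
\[
\cV\le\frac{e^{\pi/L}}N\sum_i\frac{v_i}{\phi(\ell t_i/L)}\le\frac{e^{\pi/L}}N\cdot\frac L\ell\cdot\frac m{m-d}\,\Gamma(m/\ell).
\]
So the variance condition holds for some $N=(1+o(1))\Gamma(m/\ell)/\epsilon$.

\medskip
\noindent\textbf{Case 2: $m$ fixed.}
For any $m$ real numbers with sum $m$, there is a real symmetric matrix with these eigenvalues and unit diagonal \citep{horn}. Apply this to the $d$ numbers $m\sqrt{v_i}/\tr\sqrt V$ together with $m-d$ zeros. Factoring the resulting matrix gives $U\in\bR^{d\times m}$ such that $U^\top U$ has unit diagonal and
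\[
UU^\top=\frac{m\sqrt V}{\tr\sqrt V}.
\]
Let $T$ be the upper triangular matrix with $T+T^\top=2U^\top U$. It has unit diagonal. For small $r>0$, put
\[
X=\tfrac12(I+T/r),\qquad P=I-X^{-1}=I-2r(T+rI)^{-1},\qquad C=r^{-1/2}UX^{-1}.
\]
Since $X+X^\top-I=U^\top U/r$, we have $C^\top C=X^{-1}+X^{-\top}-X^{-\top}X^{-1}=I-P^\top P$. All eigenvalues of $P$ equal $\rho=(1-r)/(1+r)\le e^{-2r}$. Lemma~\ref{lem:normal} applies with $J=U/\sqrt r$ and $Q=UU^\top/r$. It gives
\[
\cV=\tr(Q^{-1}V)=\frac{r\,(\tr\sqrt V)^2}m,\qquad\|E_n\|\le(v_1/v_d)^{1/4}\|P^n\| .
\]
Choose $r=(1-\ell^{-2})m\epsilon/(\tr\sqrt V)^2$, which meets the variance condition.

The matrix $P-\rho I$ is strictly upper triangular and has norm $O(r)$. The binomial theorem gives $\|P^n\|=O((1+nr)^{m-1}e^{-2rn})$, with a constant independent of $n$ and of small $r$. So the bias condition holds with
\[
N=\frac{\ell+O(\log\ell)}{2r}=(1+o(1))\frac{\ell\,(\tr\sqrt V)^2}{2m\epsilon}.
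\]
By \eqref{eq:gamma}, this is at most $(1+o(1))\Gamma(m/\ell)/\epsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:buffer}}

Let $u_i$ be orthonormal eigenvectors of $A$, with eigenvalues $\lambda_i$. A $k$-buffer method decouples in this basis. That is, $H_j=\sum_ih^{(i)}_ju_iu_i^\top$, where each $h^{(i)}$ comes from a scalar filter with $k$ states. Hence
\begin{equation}\label{eq:diag}
\cV=\sum_i(u_i^\top Vu_i)\sum_j\big(h^{(i)}_j\big)^2 .
\end{equation}

(i) As in Section~\ref{sec:lower}, $\cV\le\epsilon$ and $\|E_n\|\le e^{-\ell}$ for $n\ge N$. Proposition~\ref{prop} with $d=1$ and $V=1$ gives, for each $i$,
\[
(\sqrt N+\sqrt\ell)^2\sum_j\big(h_j^{(i)}\big)^2\ge\frac{c_\ell}{\phi(k/\ell)}.
\]
Substituting into \eqref{eq:diag} proves the claim.

(ii) Let $(P,B,C)$ be the scalar filter of Lemma~\ref{lem:arc} with parameters $k$, $N$ and $L=\ell+\log\ell$. Denote its sequences by $\hat H_j$ and $\hat E_n$. With $\alpha=1/\lambda_{\max}(A)$ and zero initial state, run
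\[
y_{n+1}=y_n+\alpha(b-Ay_n+M_{n+1}),\qquad s_{n+1}=(P\otimes I)s_n+(B\otimes I)y_{n+1},\qquad x_n=(C\otimes I)s_n .
\]
This uses at most $k+1$ buffers. Here $h^{(i)}$ is the convolution of $\hat H$ with the probability sequence $\nu_j=\alpha\lambda_i(1-\alpha\lambda_i)^j$. By Young's inequality and \eqref{eq:diag},
\[
\cV\le\frac{e^{\pi/L}\tr V}{N\phi(k/L)}\le\frac{e^{\pi/L}L}{\ell}\cdot\frac{\tr V}{N\phi(k/\ell)}.
\]
The bias along $u_i$ at time $n$ is $\sum_j\nu_j\hat E_{(n-j)^+}$. Let $N'=\lceil L/(\alpha\lambda_{\min}(A))\rceil$ and $n\ge N+N'$. The terms with $j\le N'$ contribute at most $e^{-L}$ in absolute value. So do the others, because $|\hat E|\le1$ and their total weight is at most $e^{-L}$. Thus $R^2\|E_n\|^2\le4\epsilon/\ell^2$.

We can ensure $\cV\le(1-4\ell^{-2})\epsilon$ with $N=(1+o(1))\tr V/(\epsilon\,\phi(k/\ell))$. The sample complexity is then at most $N+N'$, and $N'=O(\ell)=o(N)$ uniformly in $k$. \qed

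\section{Proofs of auxiliary results}\label{app:aux}

\subsection{Convexity of line means}

\begin{lemma}\label{lem:convex}
Let $\Phi$ be a rational matrix function without poles in $\re w>c_0$, and let $u=\sum_{i\le p}\log\sigma_i(\Phi)$. Suppose $u(c+\ii y)=O(y^{-2})$ as $|y|\to\infty$, locally uniformly in $c>c_0$. Then $c\mapsto\langle u\rangle_c$ is finite and convex on $(c_0,\infty)$.
\end{lemma}

\begin{proof}
We have $u=\log\|\wedge^p\Phi\|$, the logarithm of the norm of a holomorphic matrix function. So $u$ is subharmonic. Its only singularities are finitely many logarithmic ones, so it is integrable on every vertical line. The functions $w\mapsto\int_{-a}^au(w+\ii y)\,dy$ are subharmonic. As $a\to\infty$, they converge locally uniformly to $2\pi\langle u\rangle_{\re w}$. The limit is a subharmonic function of $\re w$ alone, and is therefore convex.
\end{proof}

\subsection{Proof of \eqref{eq:gamma}}

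The function $\phi$ is increasing and concave, with $\phi(0)=0$ and $\phi'(0)=2$. So $\phi(t)\le2t$, and $\phi(st)\le s\phi(t)$ for $s\ge1$. The latter gives $\Gamma(st)\ge\Gamma(t)/s$.

Next, $\phi(t)\ge2t/(1+2t)$. Indeed, the difference vanishes at $0$ and at $\infty$, and its derivative $2/(1+\pi^2t^2)-2/(1+2t)^2$ changes sign once, from positive to negative. For $0<t_i\le t$ we thus have
\[
\max\Big\{\frac1{\phi(t)},\frac1{2t_i}\Big\}\le\frac1{\phi(t_i)}\le1+\frac1{2t_i}.
\]
By Cauchy--Schwarz, the minimum of $\sum_iv_i/t_i$ subject to $\sum_it_i\le t$ is $(\tr\sqrt V)^2/t$. Multiplying the display by $v_i$, summing and minimizing gives the remaining bounds. \qed

\end{document}
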